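\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\herm}{^{\dagger}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}

\begin{document}

\title{\huge A Short Proof of the Uniqueness of the KKT Point for the Gaussian MIMO Wiretap Channel Under a Sum Power Constraint}
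\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing the secrecy rate of a Gaussian multiple-input multiple-output (MIMO) wiretap channel under a sum power constraint is in general a non-convex problem. Mukherjee, Kumar, Jorswieck, Ottersten and Tran proved that its Karush--Kuhn--Tucker (KKT) conditions nevertheless have exactly one solution, provided that the legitimate channel is stronger than the eavesdropper's in at least one direction. We give a short, self-contained proof of this theorem under the same hypothesis. Instead of comparing two KKT points, we show by one application of Fischer's determinant inequality that a KKT point has a strictly larger secrecy rate than every other feasible covariance matrix. Degraded, non-degraded and rank-deficient channels are all covered by the same argument. As a by-product, the loss in secrecy rate at a feasible covariance matrix is at least quadratic in its distance from the optimal one.
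\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hysical} layer security protects a message by exploiting the difference between the channels of the intended receiver and of an eavesdropper. Its basic model is the wiretap channel (WTC) of Wyner~\cite{Wyner75}, whose scalar Gaussian version was solved in~\cite{LeungHellman}. For the Gaussian multiple-input multiple-output (MIMO) WTC, it was shown in~\cite{KhistiWornell,OggierHassibi,LiuShamai} that the secrecy capacity is the maximum of a difference of two log-determinants over the transmit covariance matrix. This objective is concave for degraded channels, but not in general.

The Karush--Kuhn--Tucker (KKT) conditions are therefore, a priori, only necessary for optimality. Under a sum power constraint, they were used in~\cite{LiPetropulu,Loyka2016} to obtain rank bounds and closed-form solutions in special cases. The authors of~\cite{LiPetropulu} proved sufficiency when both receivers have one antenna and left the general case open. In~\cite{Mukherjee}, Mukherjee \emph{et al.} proved that the KKT point is unique whenever the legitimate channel is the stronger one in some direction. Their proof subtracts the stationarity equations of two KKT points, expands the resulting trace identity with both sets of multipliers, and bounds the cross terms to reach a contradiction~\cite[Eqs. (10)--(24)]{Mukherjee}.

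A second relevant line of work is channel enhancement, introduced in~\cite{WSS} and adapted to the WTC by Liu and Shamai~\cite{LiuShamai}. They treat an aligned channel under a covariance constraint. They absorb a KKT multiplier into the legitimate channel, show that the enhanced WTC is degraded, and apply an extremal entropy inequality to it. Since this uses only the KKT conditions of the maximizer, it implicitly shows their sufficiency in that setting. For related non-convex problems, see also~\cite{Park} on the absence of a duality gap for broadcast channels with confidential messages, and~\cite{LauNairYao} on the uniqueness of local maximizers. None of these results is assumed below.

The contributions of this letter are the following.
\begin{itemize}
\item We give a short proof of the full theorem of~\cite{Mukherjee}. It rests on the fact that a KKT point $\bQ$ with power multiplier $\lambda$ satisfies
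\begin{equation*}
C_s(\bX)-C_s(\bQ)\le\ln|\bI+\lambda(\bX-\bQ)|
\end{equation*}
for all $\bX\succeq\bzero$, where $C_s(\cdot)$ is the secrecy rate. We borrow from channel enhancement the idea of absorbing a multiplier, and then conclude at once by Fischer's inequality. The proof needs no second KKT point, no entropy inequality, and neither the degradedness of an enhanced channel nor the concavity of its secrecy rate.
\item Under the same hypothesis, we read off from this inequality a bound on the distance from a feasible covariance matrix to the optimal one in terms of its rate loss.
\end{itemize}

\textit{Notation:} Matrices and vectors are set in bold. We write $\bX\herm$, $\tr(\bX)$, $|\bX|$ and $\|\bX\|$ for the conjugate transpose, trace, determinant and Frobenius norm of $\bX$. For Hermitian matrices, $\succeq$ and $\succ$ are the semidefinite order and its strict version, and $\sigma_{\max}(\cdot)$ is the largest eigenvalue. The positive semidefinite square root of $\bX\succeq\bzero$ is $\bX^{1/2}$. The size of the identity matrix $\bI$ is determined by the context.

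\section{System Model and Secrecy Capacity Problem}

A transmitter (Alice) with $N_t$ antennas sends a vector $\mathbf{q}$ with covariance matrix $\bQ$. The legitimate receiver (Bob) and the eavesdropper (Eve) observe
\begin{equation}
\mathbf{y}_b=\bH\mathbf{q}+\mathbf{z}_b,\qquad \mathbf{y}_e=\bG\mathbf{q}+\mathbf{z}_e,
\end{equation}
where $\bH\in\mathbb{C}^{N_r\times N_t}$ and $\bG\in\mathbb{C}^{N_e\times N_t}$ are known matrices of any rank, and $\mathbf{z}_b$, $\mathbf{z}_e$ are standard complex Gaussian noise vectors. For a power budget $P_T>0$, the secrecy capacity is~\cite{KhistiWornell,OggierHassibi}
\begin{equation}
C_s=\max\bigl\{C_s(\bQ)\bigm|\bQ\in\mathcal{Q}\bigr\},\label{eq:problem}
\end{equation}
where $\mathcal{Q}=\{\bQ\succeq\bzero\mid\tr(\bQ)\le P_T\}$ and
\begin{equation*}
C_s(\bQ)=\ln\frac{|\bI+\bH\bQ\bH\herm|}{|\bI+\bG\bQ\bG\herm|}
=\ln\frac{|\bI+\bA\bQ|}{|\bI+\bB\bQ|},
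\end{equation*}
with $\bA=\bH\herm\bH$ and $\bB=\bG\herm\bG$. Here and below we use the identity $|\bI+\mathbf{U}\mathbf{V}|=|\bI+\mathbf{V}\mathbf{U}|$ without comment.

The gradient of the secrecy rate at $\bQ$ is $\bPhi-\bPsi$, where
\begin{equation*}
\bPhi=\bH\herm(\bI+\bH\bQ\bH\herm)^{-1}\bH,\quad
\bPsi=\bG\herm(\bI+\bG\bQ\bG\herm)^{-1}\bG.
\end{equation*}
Both matrices are positive semidefinite. Since $(\bI+\bA\bQ)\bH\herm=\bH\herm(\bI+\bH\bQ\bH\herm)$, and likewise for $\bG$, they satisfy
\begin{equation}
(\bI+\bA\bQ)\bPhi=\bA,\quad(\bI+\bB\bQ)\bPsi=\bB=\bPsi(\bI+\bQ\bB).\label{eq:push}
\end{equation}
A \emph{KKT point} of \eqref{eq:problem} is a triple $(\bQ,\bZ,\lambda)$ with $\bQ\in\mathcal{Q}$, $\bZ\succeq\bzero$ and $\lambda\ge0$ such that
\begin{subequations}\label{eq:KKT}
\begin{gather}
\bPhi+\bZ=\bPsi+\lambda\bI,\label{eq:KKTa}\\
\bQ\bZ=\bzero,\qquad\lambda\bigl(\tr(\bQ)-P_T\bigr)=0.\label{eq:KKTb}
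\end{gather}
\end{subequations}
Taking conjugate transposes gives $\bZ\bQ=\bzero$ as well.

\section{Uniqueness of the KKT Point of \eqref{eq:problem}}

We need three textbook facts, whose proofs are recalled in the Appendix.
\begin{itemize}
\item[F1)] Problem \eqref{eq:problem} has a maximizer, and every maximizer is the first component of a KKT point.
\item[F2)] If $\bW_1\succeq\bW_2\succeq\bzero$ and $\bX\succeq\bzero$, then $|\bI+\bW_1\bX|\ge|\bI+\bW_2\bX|>0$.
\item[F3)] (Fischer's inequality~\cite[Sec. 7.8]{HornJohnson}.) If $\bM\succ\bzero$ is a $2\times2$ block matrix with square diagonal blocks $\bM_1$ and $\bM_2$, then $|\bM|\le|\bM_1|\,|\bM_2|$.
\end{itemize}
By F2, the capacity vanishes when $\bA\preceq\bB$. All other channels are covered by the following result, which is \cite[Theorem 1]{Mukherjee}.

\begin{thm}\label{thm:main}
If $\bH\herm\bH-\bG\herm\bG$ has a positive eigenvalue, then \eqref{eq:problem} has exactly one KKT point $(\bQ,\bZ,\lambda)$, and $\bQ$ is its only maximizer. In particular, a covariance matrix is optimal if and only if it satisfies the KKT conditions.
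\end{thm}

\begin{IEEEproof}
Let $(\bQ,\bZ,\lambda)$ be any KKT point, and let $\bS$ be the common value of the two sides of \eqref{eq:KKTa}. From $\bS=\bPhi+\bZ$, \eqref{eq:push} and $\bQ\bZ=\bzero$ we have
\begin{equation}
(\bI+\bA\bQ)\bS=\bA+\bZ.\label{eq:S}
\end{equation}
If $\lambda=0$, then $\bS=\bPsi$, and multiplying \eqref{eq:S} on the right by $\bI+\bQ\bB$ gives $\bB+\bA\bQ\bB=\bA+\bA\bQ\bB+\bZ$. This means $\bA-\bB=-\bZ\preceq\bzero$, which is excluded. Hence $\lambda>0$ and $\tr(\bQ)=P_T$.

Take any $\bX\succeq\bzero$ and put $\bD=\bX-\bQ$. By \eqref{eq:S}, $\bZ\bQ=\bzero$ and \eqref{eq:push},
\begin{align*}
(\bI+\bA\bQ)(\bI+\bS\bD)&=\bI+(\bA+\bZ)\bX,\\
(\bI+\bB\bQ)(\bI+\bPsi\bD)&=\bI+\bB\bX.
\end{align*}
Taking determinants and dropping $\bZ$ by F2, we obtain
\begin{equation}
0<\frac{|\bI+\bA\bX|}{|\bI+\bA\bQ|}\le|\bI+\bS\bD|,\quad
\frac{|\bI+\bB\bX|}{|\bI+\bB\bQ|}=|\bI+\bPsi\bD|.\label{eq:ratios}
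\end{equation}

Now write $\bS=\bPsi+\lambda\bI=\bK\bK\herm$ with $\bK=[\,\bPsi^{1/2}\ \ \sqrt{\lambda}\,\bI\,]$. For $0\le t\le1$ we may replace $\bX$ in \eqref{eq:ratios} by $\bQ+t\bD\succeq\bzero$, which gives $|\bI+t\bK\herm\bD\bK|=|\bI+t\bS\bD|>0$. So the Hermitian matrix $\bK\herm\bD\bK$ has no eigenvalue in $(-\infty,-1]$. Thus $\bI+\bK\herm\bD\bK$ is positive definite, and so are its diagonal blocks $\bI+\bPsi^{1/2}\bD\bPsi^{1/2}$ and $\bI+\lambda\bD$. Fischer's inequality yields
\begin{equation}
|\bI+\bS\bD|\le|\bI+\bPsi\bD|\,|\bI+\lambda\bD|.\label{eq:fischer}
\end{equation}
Combining \eqref{eq:ratios} and \eqref{eq:fischer}, and applying $\ln(1+x)\le x$ to the eigenvalues of $\lambda\bD$, we arrive at
\begin{equation}
C_s(\bX)-C_s(\bQ)\le\ln|\bI+\lambda\bD|\le\lambda\tr(\bD),\label{eq:key}
\end{equation}
where the last inequality is strict unless $\bD=\bzero$.

For $\bX\in\mathcal{Q}$ we have $\tr(\bD)=\tr(\bX)-P_T\le0$, so \eqref{eq:key} shows that $\bQ$ is the only maximizer of \eqref{eq:problem}. All KKT points therefore share the same $\bQ$. They also share the multipliers, because \eqref{eq:KKT} gives $\lambda P_T=\tr((\bPhi-\bPsi)\bQ)$ and $\bZ=\lambda\bI-\bPhi+\bPsi$. Finally, a KKT point exists by F1.
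\end{IEEEproof}

The preliminary step $\lambda>0$ is the same as in~\cite{Loyka2016,Mukherjee}. The passage from $\bA$ to $\bA+\bZ$ is the enhancement of~\cite{WSS,LiuShamai}, written for Gram matrices so that no channel has to be inverted; compare~\cite[Eq. (32)]{Loyka2016}. The step that shortens the proof is \eqref{eq:fischer}. At a KKT point, the enhanced channel of Bob splits into a copy of Eve's channel and an isotropic channel of gain $\lambda$. Fischer's inequality separates the two, and Eve's determinant cancels.

\section{A Consequence for Numerical Methods}

Iterative methods for \eqref{eq:problem}, such as the projected gradient method of~\cite{Mukherjee}, are commonly assessed by the residual $C_s-C_s(\bX)$ of an iterate $\bX$. The middle term of \eqref{eq:key} shows that this residual also controls the error in the covariance matrix.

\begin{cor}
Suppose that $\bH\herm\bH-\bG\herm\bG$ has a positive eigenvalue, and let $(\bQ,\bZ,\lambda)$ be the KKT point of \eqref{eq:problem}. Then $\lambda>0$, and every $\bX\in\mathcal{Q}$ satisfies
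\begin{equation}
C_s-C_s(\bX)\ge\frac{\lambda^2}{2(1+\lambda P_T)}\,\|\bX-\bQ\|^2.
\end{equation}
\end{cor}

\begin{IEEEproof}
Put $\bD=\bX-\bQ$. We showed above that $\lambda>0$ and $\bI+\lambda\bD\succ\bzero$. Since also $\bD\preceq\bX\preceq P_T\bI$, each eigenvalue $x$ of $\lambda\bD$ lies in $(-1,\lambda P_T]$, and hence
\begin{equation*}
x-\ln(1+x)=\int_0^1\frac{t\,x^2}{1+tx}\,dt\ge\frac{x^2}{2(1+\lambda P_T)}.
\end{equation*}
Sum over the eigenvalues, and use $\tr(\bD)\le0$ and the first inequality in \eqref{eq:key}.
\end{IEEEproof}

\section{Conclusion}

We have given a short proof that secrecy rate maximization for the Gaussian MIMO WTC under a sum power constraint has a unique KKT point whenever $\bH\herm\bH-\bG\herm\bG$ is not negative semidefinite. One side of the stationarity equation is handled by the monotonicity of the determinant, and the other by Fischer's inequality. The resulting bound \eqref{eq:key} gives global optimality, uniqueness and quadratic growth of the rate loss together.

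\appendix[Proofs of the Standard Facts]

\emph{F1:} A maximizer exists because $C_s(\cdot)$ is continuous and $\mathcal{Q}$ is compact. Let $\bQ$ be one, and let $\bTheta=\bPhi-\bPsi$ be the gradient there. As $\mathcal{Q}$ is convex, $\tr(\bTheta\bX)\le\tr(\bTheta\bQ)$ for all $\bX\in\mathcal{Q}$. Set $\lambda=\max\{\sigma_{\max}(\bTheta),0\}$ and $\bZ=\lambda\bI-\bTheta\succeq\bzero$, so that \eqref{eq:KKTa} holds. Choose $\bX=\bzero$ if $\lambda=0$, and otherwise $\bX=P_T\mathbf{u}\mathbf{u}\herm$, where $\mathbf{u}$ is a unit eigenvector of $\bTheta$ for $\lambda$. Then $\lambda P_T\le\tr(\bTheta\bQ)=\lambda\tr(\bQ)-\tr(\bZ\bQ)$, that is,
\begin{equation*}
\lambda\bigl(P_T-\tr(\bQ)\bigr)+\|\bQ^{1/2}\bZ^{1/2}\|^2\le0.
\end{equation*}
Both terms are nonnegative, so both vanish, and \eqref{eq:KKTb} follows.

\emph{F2:} We have $|\bI+\bW_i\bX|=|\bI+\bX^{1/2}\bW_i\bX^{1/2}|$, and the determinant is positive and monotone on positive definite matrices.

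\emph{F3:} Let $\mathbf{N}$ be the upper right block of $\bM$. The Schur complement $\mathbf{C}=\bM_2-\mathbf{N}\herm\bM_1^{-1}\mathbf{N}$ satisfies $\bzero\prec\mathbf{C}\preceq\bM_2$, so $|\bM|=|\bM_1|\,|\mathbf{C}|\le|\bM_1|\,|\bM_2|$.

\end{document}
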